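# The Exact Price of Blocks in Memory-Restricted Streaming PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Streaming PCA with $\mathcal O(kd)$ memory can be solved by stochastic gradient descent (SGD), which updates after every sample, or by the block power method, which waits for a block to end. We ask what the waiting costs when each family uses its best schedule and neither knows when the stream will stop. We first determine the best asymptotic error of each family. For every rank, norm and confidence level, no vanishing sequence of learning rates improves on the form $c/n$, and no growing sequence of blocks improves on geometric growth. The proof rests on the Gaussian (B)-theorem of convex geometry. We then compare the two optima. For $k=1$, SGD always wins. For general $k$ and independent or sign-symmetric principal coordinates, blocks need between $2/(1+\lambda_1/\lambda_k)$ and $4$ times as many samples as SGD. A simple read-out of the unfinished block lowers the factor $4$ to $2$. All three factors are sharp.

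## 1 Introduction

Principal component analysis (PCA) looks for the subspace spanned by the top $k$ eigenvectors of a $d\times d$ covariance matrix. In the memory-restricted streaming setting, samples arrive one at a time and only $\mathcal O(kd)$ numbers may be stored. Li, Lin and Lu (2016) added the requirement that the estimate keep improving, with no target error or stream length fixed in advance. We call such algorithms *horizon-free*. They compared two families of them under the spectral error.

The first family is SGD (Oja and Karhunen, 1985), represented by the algorithm SPCA with learning rate of the form $c/n$. Its finite-sample theory began with Balsubramani et al. (2013) and now nearly matches the worst-case rate of batch PCA (Jain et al., 2016; Allen-Zhu and Li, 2017; Huang et al., 2021). Distributional approximations are known for prescribed learning rates (Lunde et al., 2021; Xu and Li, 2026). Averaging the iterates can improve them (Tripuraneni et al., 2018; Pham et al., 2026), but it gives an estimator outside the two families studied here.

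The second family is the block power method (Mitliagkas et al., 2013; Hardt and Price, 2014), which has also been analyzed with momentum (De Sa et al., 2017). Li, Lin and Lu made it horizon-free by letting the blocks grow geometrically. They found their algorithm, DBPCA, to be the better of the two, although it leaves the samples of an unfinished block unused. The later bounds of Jain et al. and of Allen-Zhu and Li favor SGD instead, by a factor that diverges as the eigengap closes.

Both verdicts rest on upper bounds or experiments for particular schedules. They leave open a question that, to our knowledge, has not been posed: *on a given distribution, how many more samples does the best horizon-free block schedule need than the best horizon-free learning rate?* An answer requires lower bounds with exact constants over all schedules, including irregular ones. The closest results we know concern orders of magnitude in other problems. Ge et al. (2019) show that horizon-free learning rates lose a condition-number factor in least squares. Pasupathy et al. (2018) identify geometric sampling as rate-optimal for linearly convergent recursions.

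We answer the question in three steps. Section 3 shows that every SGD schedule is dominated by a single $c/n$ schedule, simultaneously for all norms and confidence levels. Section 4 shows the same for geometric blocks, and gives a read-out that removes the cost of the unfinished block. Section 5 compares the optima, as summarized in Table 1.

| Method | Best schedule | Samples relative to best SGD, two-level spectrum | Samples relative to best SGD, any spectrum |
|---|---|---|---|
| SGD | $c/n$ | $1$ | $1$ |
| Blocks | geometric, at most doubling | $4/(1+r)^2$ | between $2/(\kappa+1)$ and $4$ |
| Geometric blocks with read-out | tuned ratio | $1$ | at most $2$ |

*Table 1: Asymptotic sample complexity, with $r=\lambda_{k+1}/\lambda_k$ and $\kappa=\lambda_1/\lambda_k$. A two-level spectrum has $\lambda_1=\lambda_k$ and $\lambda_{k+1}=\lambda_d$. The last column assumes uncorrelated noise, as defined in Section 5.*

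## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\circ$ for an arbitrary norm on $(d-k)\times k$ matrices. The data distribution is fixed throughout, and constants may depend on it.

**Assumption 1.** The samples $x_n\in\mathbb R^d$ are i.i.d. with mean zero and $\|x_n\|\le1$. Their covariance $A$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$ and orthonormal eigenvectors $u_1,\dots,u_d$. Moreover, $\Delta=\lambda_k-\lambda_{k+1}>0$ and $\mathbb E[(u_k^\top x)^2(u_{k+1}^\top x)^2]>0$.

The positivity of $\lambda_d$ and of the fourth moment is automatic if $x$ has a density. Let $U=[u_1\cdots u_k]$ and $V=[u_{k+1}\cdots u_d]$, with diagonal eigenvalue matrices $\Lambda_U$ and $\Lambda_V$. Let $r=\lambda_{k+1}/\lambda_k$ and $\kappa=\lambda_1/\lambda_k$.

For a $d\times k$ matrix $Q$, put $T(Q)=V^\top Q(U^\top Q)^{-1}$. This depends only on the column space of $Q$, and we give it infinite norm if $U^\top Q$ is singular. Let $T_n$ be its value for the estimate held after $n$ samples. The spectral error, which is the squared sine of the largest principal angle, is
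$$\Phi_n=\frac{\|T_n\|^2}{1+\|T_n\|^2}.$$
The algorithms start from an orthonormal basis $Q_0$ of a standard Gaussian $d\times k$ matrix.

Fix $\delta\in(0,1)$. The *constant* of an algorithm is
$$\inf\Big\{K:\ \liminf_{n\to\infty}\Pr[\Phi_n\le K/n]\ge1-\delta\Big\}.\tag{1}$$
An algorithm with constant $K$ guarantees a small error $\varepsilon$ after about $K/\varepsilon$ samples, so ratios of constants compare sample complexities.

Each entry $\alpha$ of a $(d-k)\times k$ matrix pairs an eigenvalue $\lambda_\alpha^+$ of $\Lambda_U$ with an eigenvalue $\lambda_\alpha^-$ of $\Lambda_V$. Let $\Delta_\alpha=\lambda_\alpha^+-\lambda_\alpha^-\in[\Delta,1]$, and let $\alpha_*$ be the entry that pairs $u_k$ with $u_{k+1}$. The linear maps
$$\mathcal LT=T\Lambda_U-\Lambda_VT,\qquad \mathcal RT=\Lambda_VT\Lambda_U^{-1}$$
multiply entry $\alpha$ by $\Delta_\alpha$ and by $\lambda_\alpha^-/\lambda_\alpha^+$, respectively.

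The noise $\xi_n=V^\top x_nx_n^\top U$ has mean zero. We denote the covariance of its entries by $\Sigma=(\Sigma_{\alpha\beta})$, so $\Sigma_{\alpha_*\alpha_*}>0$. Let $G,G_0,G_1,\dots$ be independent Gaussian matrices with covariance $\Sigma$. All Gaussians in this paper are centered. For a nonzero Gaussian matrix $Z$, let $q(Z)$ be the $(1-\delta)$-quantile of $\|Z\|^2$.

We rely on two published theorems.

**Lemma 1** (Anderson, 1955). *For a Gaussian $Z$ and a fixed matrix $b$, $\Pr[\|Z+b\|_\circ\le s]\le\Pr[\|Z\|_\circ\le s]$. Hence $\Pr[\|Z\|_\circ\le s]$ does not increase when the covariance of $Z$ increases in the positive semidefinite order.*

**Lemma 2** (the (B)-theorem; Cordero-Erausquin, Fradelizi and Maurey, 2004). *If $g$ is standard Gaussian in $\mathbb R^m$ and $\mathcal K$ is convex and symmetric about the origin, then $t\mapsto\Pr[(e^{t_1}g_1,\dots,e^{t_m}g_m)\in\mathcal K]$ is log-concave on $\mathbb R^m$.*

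We also use two elementary facts. First, $\Pr[\|Z\|_\circ\le1]$ and $q(Z)$ are continuous in the covariance of $Z$. Second, bounding the density of each entry gives
$$\Pr[\|Z\|_\circ\le1]\ge p\quad\Longrightarrow\quad\mathbb E\|Z\|_F^2\le C_\circ/p^2,\tag{2}$$
where $C_\circ$ depends only on the norm.

Our lower bounds for the two families share two lemmas. The first, proved in Appendix A, says that no starting subspace can compensate for fresh noise.

**Lemma 3.** *Let $Q_i'$ be random $d\times k$ matrices with orthonormal columns, let $\sigma_i\to0$, and let $M_i=\bar M_i+\sigma_iW_i+o_P(\sigma_i)$. Suppose that*

- *$\bar M_i$ converges in probability to a fixed invertible matrix $UD_UU^\top+VD_VV^\top$;*
- *$W_i=\mathcal O_P(1)$ is independent of $(\bar M_i,Q_i')$;*
- *$V^\top W_iUD_U^{-1}$ converges in law to a nonzero Gaussian $Z$.*

*If $N_i\sigma_i^2\to\nu\in(0,\infty]$ and $\liminf_i\Pr[\sqrt{N_i}\,\|T(M_iQ_i')\|_\circ\le1]\ge p>0$, then $\nu<\infty$ and $\Pr[\sqrt\nu\,\|Z\|_\circ\le1]\ge p$.*

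The second lemma is the main idea. It replaces an arbitrary schedule by a geometric one, by averaging over shifts in time.

**Lemma 4.** *Let $\ell\ge2$, let $H_0,\dots,H_{\ell-1}$ be independent nonzero Gaussian matrices, and put*
$$f(w)=\Pr\Big[\Big\|\sum_{j<\ell}\sqrt{w_j}\,H_j\Big\|_\circ\le1\Big].$$
*Let $n_i=B_1+\dots+B_i$, with $B_i\ge0$ and eventually positive, and let $s\in\{0,1\}$. Suppose that*
$$\liminf_i f\big((n_{i+s}/B_{i-j})_{j<\ell}\big)\ge p>0.$$
*Then $n_i/n_{i-1}$ eventually stays in a compact subset of $(1,\infty)$, and every limit point $\rho$ of $n_i^{-1/i}$ satisfies*
$$f\Big(\big(\rho^{-j-s}/(1-\rho)\big)_{j<\ell}\Big)\ge p.$$

*Proof.* By (2), both $n_i/B_i$ and $n_i/B_{i-1}$ are eventually bounded. This gives the first claim.

Put $t_i=\log(n_i/n_{i-1})$ and $\psi(t)=-\log(1-e^{-t})$, which is convex. Then
$$\log\frac{n_{i+s}}{B_{i-j}}=\sum_{m=i-j+1}^{i+s}t_m+\psi(t_{i-j}).$$
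Let $\bar z_j$ be the average of this quantity over $i_0\le i\le N$, for a fixed large $i_0$. Let $N\to\infty$ along a sequence with $n_N^{-1/N}\to\rho$. The $t_i$ are bounded and telescope, so the average of any fixed shift of them tends to $\log(1/\rho)$. Jensen's inequality gives
$$\bar z_j\ge(j+s)\log(1/\rho)-\log(1-\rho)-o(1).$$

Write each $H_j$ as a linear image of its own standard Gaussian vector. Lemma 2 then shows that $z\mapsto\log f(e^{z_0},\dots,e^{z_{\ell-1}})$ is concave. Therefore $f(e^{\bar z_0},\dots,e^{\bar z_{\ell-1}})\ge p-o(1)$. Since $f$ is continuous and, by Lemma 1, nonincreasing in each argument, the lemma follows. ∎

## 3 Stochastic Gradient Descent

An *SGD schedule* is a deterministic sequence $\gamma_n>0$ with $\gamma_n\to0$ and $\Gamma_n=\sum_{t\le n}\gamma_t\to\infty$. It need not be monotone, and it may depend on the distribution and on $\delta$. At step $n$, the algorithm takes $Q_n$ to be an orthonormal basis of
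$$(I+\gamma_nx_nx_n^\top)Q_{n-1}.$$
SPCA, with its clock started at $n_0$, is the schedule $\gamma_n=c/(n+n_0)$. Let $K_{\rm SGD}$ be the infimum of (1) over all SGD schedules.

For $c>1/(2\Delta)$, let $Z_c^{\rm S}$ be the Gaussian matrix with covariance
$$\frac{c^2\,\Sigma_{\alpha\beta}}{c(\Delta_\alpha+\Delta_\beta)-1}.\tag{3}$$

**Theorem 1.**

*(a) Take any SGD schedule and any limit point $c\in[0,\infty]$ of $\Gamma_n/\log n$. If $1/(2\Delta)<c<\infty$, then for every norm,*
$$\liminf_n\Pr[\sqrt n\,\|T_n\|_\circ\le1]\le\Pr[\|Z_c^{\rm S}\|_\circ\le1].\tag{4}$$
*Otherwise the left side is zero.*

*(b) For $c>1/(2\Delta)$, $\eta>0$ and all large enough $n_0$, SPCA attains the bound (4) to within $\eta$, for every norm.*

*Consequently, $K_{\rm SGD}=\min_{c>1/(2\Delta)}q(Z_c^{\rm S})$.*

Part (b) is an instance of the classical limit theory of stochastic approximation (Fabian, 1968), and we prove it for completeness. The threshold $1/(2\Delta)$ for SPCA was noted by Balsubramani et al. (2013). The new statement is (a). It shows that step decay, cyclic rates and other irregular schedules cannot improve the guarantee (1).

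### 3.1 Proof of Theorem 1

Suppose that the left side of (4) equals $p>0$. We cut the steps into epochs of nearly equal total learning rate. For $h\in(0,1)$, let
$$n_i=\min\{n:\Gamma_n\ge ih\},\qquad B_i=n_i-n_{i-1}.$$
By the Cauchy–Schwarz inequality, the squared learning rates in epoch $i$ sum to at least about $h^2/B_i$. The next lemma, proved in Appendix B, turns this into a bound on the error.

**Lemma 5.** *There is a constant $C$, depending only on $p$ and the norm, such that for all $h\in(0,1)$ and $\ell\ge2$,*
$$\liminf_i\Pr\Big[\Big\|\sum_{j<\ell}\sqrt{\frac{n_i}{B_{i-j}}}\;h\,e^{-jh\mathcal L}G_j\Big\|_\circ\le1+\sqrt h\Big]\ge p-Ch.$$

Take $h<p/C$ and apply Lemma 4 with $s=0$ and the norm $\|\cdot\|_\circ/(1+\sqrt h)$. The ratios $n_i/n_{i-1}$ stay in a compact subset of $(1,\infty)$, and $\Gamma_n=ih+\mathcal O(1)$ in epoch $i$. Hence $0<c<\infty$, and $e^{-h/c}$ is a limit point of $n_i^{-1/i}$. For every $\ell\ge2$ we obtain
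$$\Pr\Big[\Big\|\sum_{j<\ell}\sqrt{\frac{e^{jh/c}}{1-e^{-h/c}}}\;h\,e^{-jh\mathcal L}G_j\Big\|_\circ\le1+\sqrt h\Big]\ge p-Ch.$$

By (2), the variance of entry $\alpha_*$ is bounded in $\ell$, which forces $1/c<2\Delta$. As $\ell\to\infty$, the covariance of the sum tends to
$$\frac{h^2\,\Sigma_{\alpha\beta}}{(1-e^{-h/c})\big(1-e^{-h(\Delta_\alpha+\Delta_\beta-1/c)}\big)}.$$
This tends to (3) as $h\to0$, which proves (a).

Part (b) follows from the next lemma, proved in Appendix C.

**Lemma 6.** *For $c>1/(2\Delta)$, $\eta>0$ and large enough $n_0$, SPCA satisfies $T_n=\tilde T_n+o_P(n^{-1/2})$ on an event of probability at least $1-\eta$, where $\sqrt n\,\tilde T_n$ converges in law to $Z_c^{\rm S}$.*

For the last claim, apply (a) and (b) to multiples of the spectral norm. Here we use that $\Phi_n\le\|T_n\|^2$, and that $n\Phi_n\le K$ implies $n\|T_n\|^2\le K+o(1)$. The minimum exists because $q(Z_c^{\rm S})$ is continuous in $c$ and diverges at both ends of its range. ∎

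## 4 Block-Wise Power Method

A *block schedule* is a deterministic sequence of positive integers $B_i\to\infty$. Again it need not be monotone, and it may depend on the distribution and on $\delta$. Let $n_i=B_1+\dots+B_i$, and let $F_i$ be the average of $x_tx_t^\top$ over block $i$. At time $n_i$, the algorithm computes a QR decomposition
$$F_iQ_{i-1}=Q_iR_i,$$
and it holds $Q_i$ until time $n_{i+1}$.

By DBPCA with ratio $\rho$ we mean the schedule $B_i=\lceil b\rho^{-i}\rceil$. This $\rho$ is the parameter $\gamma^2$ of Li, Lin and Lu. Let $K_{\rm BLK}$ be the infimum of (1) over all block schedules. Let $K_{\rm END}$ be the same infimum when the error is examined only at the block ends $n_i$.

The difference between these two constants is the cost of the unfinished block. We remove it as follows.

> **Algorithm 1 (DBPCA with read-out).** Run DBPCA with ratio $\rho$. At a time $n\in[n_i,n_{i+1})$ it holds $Q_i$, $R_i$ and the partial sum $S=\sum_{t=n_i+1}^nx_tx_t^\top Q_i$. When an estimate is requested, return the column space of
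> $$Y_n=Q_i+\frac{1}{(1-\rho)\,n}\,(S-Q_iQ_i^\top S)\,(R_iR_i^\top)^{-1/2}.$$
> Return $Q_i$ instead if $i=0$ or $R_i$ is singular.

The read-out is never fed back into the iteration, and it uses $\mathcal O(kd)$ memory.

For $r^2<\rho<1$, define
$$Z_\rho^{\rm B}=\sum_{j\ge0}\sqrt{\frac{\rho^{-j}}{1-\rho}}\;\mathcal R^j(G_j\Lambda_U^{-1}),\quad\text{with covariance}\quad\frac{\Sigma_{\alpha\beta}}{(1-\rho)\big(\lambda_\alpha^+\lambda_\beta^+-\lambda_\alpha^-\lambda_\beta^-/\rho\big)}.\tag{5}$$

**Theorem 2.**

*(a) Take any block schedule and any limit point $\rho\in[0,1]$ of $n_i^{-1/i}$. If $r^2<\rho<1$, then for every norm,*
$$\liminf_i\Pr[\sqrt{n_i}\,\|T_{n_i}\|_\circ\le1]\le\Pr[\|Z_\rho^{\rm B}\|_\circ\le1],\tag{6}$$
$$\liminf_n\Pr[\sqrt n\,\|T_n\|_\circ\le1]\le\Pr[\|Z_\rho^{\rm B}\|_\circ\le\sqrt\rho\,].\tag{7}$$
*Otherwise both left sides are zero.*

*(b) For $r^2<\rho<1$, $\eta>0$ and all large enough $b$, DBPCA attains (6) and (7) to within $\eta$, for every norm.*

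*(c) Under the same conditions, Algorithm 1 attains the block-end bound at all times:*
$$\liminf_n\Pr[\sqrt n\,\|T(Y_n)\|_\circ\le1]\ge\Pr[\|Z_\rho^{\rm B}\|_\circ\le1]-\eta.$$

*Consequently,*
$$K_{\rm BLK}=\min_{r^2<\rho<1}\frac{q(Z_\rho^{\rm B})}{\rho},\qquad K_{\rm END}=\min_{r^2<\rho<1}q(Z_\rho^{\rm B}),$$
*and Algorithm 1 can be tuned to have constant below any $K>K_{\rm END}$.*

Limit theorems like (b) are known for geometrically growing batches in convex optimization (Lei and Shanbhag, 2020). The new statements are (a) and (c).

Li, Lin and Lu's analysis suggested $\rho\ge1/2$, and they asked whether this bound can be raised. Each weight $\rho^{-j-1}/(1-\rho)$ decreases on $(0,1/2]$. By Lemma 1, $K_{\rm BLK}$ therefore always has a minimizer with $\rho\ge1/2$. Theorem 3(c) below shows that no larger universal bound holds. On the other hand, a given distribution requires $\rho>r^2$, so doubling the blocks loses the $1/n$ rate whenever $r\ge1/\sqrt2$.

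### 4.1 Proof of Theorem 2

**Part (a).** Let $(s,N_i)=(0,n_i)$ for (6), and $(s,N_i)=(1,n_{i+1}-1)$ for (7). In both cases the estimate at time $N_i$ is $Q_i$. Suppose that the relevant left side equals $p>0$.

Fix $\ell\ge2$, and put $M_i=F_i\cdots F_{i-\ell+1}$ and $\sigma_i^2=\max_{j<\ell}1/B_{i-j}$. Then
$$M_i=A^\ell+\sigma_iW_i+\mathcal O_P(\sigma_i^2),\qquad \sigma_iW_i=\sum_{j<\ell}A^j(F_{i-j}-A)A^{\ell-1-j}.$$
With probability tending to one, $M_i$ is invertible, and then $Q_i$ has the column space of $M_iQ_{i-\ell}$.

Every subsequence has a further subsequence along which $N_i\sigma_i^2\to\nu\in[1,\infty]$ and $1/(\sigma_i^2B_{i-j})\to w_j$, with $\max_jw_j=1$. Along it, the central limit theorem gives
$$V^\top W_iU\Lambda_U^{-\ell}\Rightarrow\sum_{j<\ell}\sqrt{w_j}\,H_j,\qquad H_j=\mathcal R^j(G_j\Lambda_U^{-1}).$$
Lemma 3 gives $\nu<\infty$ and $f(\nu w)\ge p$, with $f$ as in Lemma 4. Since $n_{i+s}/B_{i-j}\to\nu w_j$ and the first subsequence was arbitrary, the hypothesis of Lemma 4 holds. Thus $0<\rho<1$ and
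$$\Pr\Big[\Big\|\sum_{j<\ell}\sqrt{\frac{\rho^{-j-s}}{1-\rho}}\,H_j\Big\|_\circ\le1\Big]\ge p.$$
By (2), the variance of entry $\alpha_*$ is bounded in $\ell$, which forces $\rho>r^2$. Letting $\ell\to\infty$ proves (a).

**Part (b).** For DBPCA we have $n_i/n_{i+1}\to\rho$. So (b) follows from the next lemma, proved in Appendix D.

**Lemma 7.** *For $r^2<\rho<1$, $\eta>0$ and large enough $b$, the following hold on an event of probability at least $1-\eta$. First, $T(Q_i)=\tilde T_i+o(n_i^{-1/2})$, where $\tilde T_i$ is a function of the first $i$ blocks and $\sqrt{n_i}\,\tilde T_i$ converges in law to $Z_\rho^{\rm B}$. Second, for $n_i\le n<n_{i+1}$ and $\omega_n=(n-n_i)/((1-\rho)n)$,*
$$T(Y_n)=(1-\omega_n)\tilde T_i+\omega_n\mathcal R\tilde T_i+\frac1{(1-\rho)n}\sum_{t=n_i+1}^n\xi_t\Lambda_U^{-1}+o_P(n^{-1/2}).\tag{8}$$

**Part (c).** Pass to a subsequence along which $\omega_n\to\omega$. Then $\omega\in[0,1]$ and $n_i/n\to1-\omega+\omega\rho$. Multiplied by $\sqrt n$, the main terms of (8) converge in law to
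$$\frac{(1-\omega)Z+\omega\mathcal RZ}{\sqrt{1-\omega+\omega\rho}}+\sqrt{\frac{\omega}{1-\rho}}\;G\Lambda_U^{-1},$$
where $Z=Z_\rho^{\rm B}$ is independent of $G$.

For real $y$ and $z$, the Cauchy–Schwarz inequality gives
$$\big((1-\omega)y+\omega z\big)^2\le(1-\omega+\omega\rho)\big((1-\omega)y^2+\omega z^2/\rho\big).$$
Apply this to the values of an arbitrary linear functional at $Z$ and $\mathcal RZ$. It shows that the covariance of the limit is at most
$$(1-\omega)\operatorname{Cov}(Z)+\omega\Big[\frac{\operatorname{Cov}(\mathcal RZ)}{\rho}+\frac{\operatorname{Cov}(G\Lambda_U^{-1})}{1-\rho}\Big].$$
By the series in (5), the bracket equals $\operatorname{Cov}(Z)$. Lemma 1 now proves (c).

The formulas for the constants follow as in Theorem 1. ∎

## 5 Comparison between the Two Families

We say that the noise is *uncorrelated* if $\Sigma$ is diagonal. This holds if the coordinates $u_j^\top x$ are independent. It also holds if their joint law is invariant under sign changes, as it is for elliptical data.

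**Theorem 3.** *For every $\delta\in(0,1)$, the following hold.*

*(a) If $\kappa=1$, and in particular if $k=1$, then $K_{\rm SGD}\le K_{\rm END}<K_{\rm BLK}$.*

*(b) If the noise is uncorrelated, then*
$$\frac{2}{\kappa+1}\,K_{\rm SGD}\le K_{\rm BLK}\le4K_{\rm SGD}\qquad\text{and}\qquad K_{\rm END}\le2K_{\rm SGD}.$$
*None of the three factors can be improved.*

*(c) If $\lambda_1=\lambda_k$ and $\lambda_{k+1}=\lambda_d$, then*
$$K_{\rm SGD}=K_{\rm END}=\frac{q(G)}{\Delta^2},\qquad K_{\rm BLK}=\frac{4}{(1+r)^2}\cdot\frac{q(G)}{\Delta^2}.$$
*The unique optimal parameters are $c=1/\Delta$, $\rho=r$ and $\rho=(1+r^2)/2$, respectively.*

By first-order perturbation theory, the limiting error of batch PCA has entries $G_\alpha/\Delta_\alpha$. So $q(G)/\Delta^2$ in (c) is the constant of batch PCA. In this model, Algorithm 1 comes arbitrarily close to it while updating its basis only $\mathcal O(\log n)$ times.

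The model in (c) also shows that tuning can reverse the ranking. Li, Lin and Lu prescribe $c\ge12/\Delta$ and $\rho=\sqrt{\max(r,1/4)}$. By (3), the first choice costs at least $144/23>6$ times the batch constant. By (5), the second costs at most $4$ times that constant, even without the read-out.

### 5.1 Proof of Theorem 3

Put $a=1/c$. Rescaling $a$ and all the eigenvalues by a common factor rescales (3) and (5) equally. We therefore measure them in units of $\lambda_k$, so that $a$ ranges over $(0,2(1-r))$.

**Part (a).** Here every $\lambda_\alpha^+$ equals $1$. Write $y_\alpha=\lambda_\alpha^-$. Given $\rho\in(r^2,1)$, take $a=1-\rho$, which is less than $2(1-r)$, and put $z_\alpha=(\rho-y_\alpha)/(1-y_\alpha)$. Direct expansion gives
$$a(\Delta_\alpha+\Delta_\beta-a)=\Delta_\alpha\Delta_\beta\,(1-z_\alpha z_\beta),$$
$$(1-\rho)(1-y_\alpha y_\beta/\rho)=\Delta_\alpha\Delta_\beta\,(1-z_\alpha z_\beta/\rho).$$
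The second identity with $\alpha=\beta$ shows that $z_\alpha^2<\rho$. Hence the covariance (5) minus the covariance (3) equals
$$\sum_{m\ge1}(\rho^{-m}-1)\,\frac{z_\alpha^m}{\Delta_\alpha}\,\Sigma_{\alpha\beta}\,\frac{z_\beta^m}{\Delta_\beta},$$
which is positive semidefinite. Lemma 1 gives $q(Z_c^{\rm S})\le q(Z_\rho^{\rm B})<q(Z_\rho^{\rm B})/\rho$. Since the minima in Theorem 2 are attained, (a) follows.

**The inequalities in (b).** Consider an entry with $\lambda_\alpha^+=v\in[1,\kappa]$ and $\lambda_\alpha^-=y\in(0,r]$. Write $a=2(1-s)$ with $s\in(r,1)$. The variances of this entry in $Z_c^{\rm S}$, $Z_\rho^{\rm B}$ and $Z_\rho^{\rm B}/\sqrt\rho$ are $\Sigma_{\alpha\alpha}$ divided by
$$P_{\rm SGD}=4(1-s)(v-1+s-y),\qquad P_{\rm END}=(1-\rho)(v^2-y^2/\rho),\qquad P_{\rm BLK}=(1-\rho)(\rho v^2-y^2),$$
respectively. The next lemma, proved in Appendix E, compares these quantities.

**Lemma 8.** *Each statement below holds simultaneously for all $v\in[1,\kappa]$ and $y\in(0,r]$, with $s\in(r,1)$ and $\rho\in(r^2,1)$.*

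1. *For every $s$, some $\rho$ gives $P_{\rm BLK}\ge P_{\rm SGD}/4$.*
2. *For every $s$, some $\rho$ gives $P_{\rm END}\ge P_{\rm SGD}/2$.*
3. *For every $\rho$, some $s$ gives $P_{\rm SGD}\ge2P_{\rm BLK}/(\kappa+1)$.*

When $\Sigma$ is diagonal, these are comparisons of whole covariance matrices. Lemma 1 and Theorems 1 and 2 then give the inequalities in (b).

**Part (c).** All entries have $v=1$ and $y=r$, so each limit is a scalar multiple of $G$ in law. We have
$$P_{\rm SGD}=(1-r)^2-(1-r-a)^2,\qquad P_{\rm END}=(1-r)^2-\frac{(\rho-r)^2}{\rho},\qquad P_{\rm BLK}=(1-\rho)(\rho-r^2).$$
Their maxima are $(1-r)^2$, $(1-r)^2$ and $(1-r^2)^2/4$, attained at the stated parameters.

**Sharpness in (b).** Take $d=2$ and $k=1$ in (c). Letting $r\to0$ shows that $4$ is sharp. Letting $r\to1$ shows that the lower bound is sharp for $\kappa=1$.

For the other cases, we build a distribution with prescribed eigenvalues, scaled to sum to $1$, and with $\Sigma$ proportional to a prescribed diagonal matrix $\operatorname{diag}(w)$. Let $\epsilon>0$ be small.

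- For each entry $\alpha$, pairing $u_i$ with $u_j$, output $(\pm u_i\pm u_j)/\sqrt2$ with probability $\epsilon w_\alpha$.
- For each $l$, output $\pm u_l$ with probability $\lambda_l-\frac\epsilon2\sum_{\alpha\ni l}w_\alpha$.

All signs are independent and uniform. This gives the required eigenvalues and $\Sigma=\frac\epsilon4\operatorname{diag}(w)$.

Put weight $1$ on a chosen entry $\beta$, a weight tending to $0$ on $\alpha_*$, and weight $0$ elsewhere. Up to a common factor, each of the three constants then tends to $1/\sup P$, where $P$ is the corresponding quantity for entry $\beta$ and the supremum is over its parameter. The upper bound follows by continuity at a fixed parameter. The lower bound holds because the spectral norm dominates each entry.

First take $k=1$, eigenvalues proportional to $(1,r,y)$, and $\beta$ pairing $1$ with $y$. Then $\sup P_{\rm SGD}\ge4(1-r)(r-y)$ and $\sup P_{\rm END}\le1-r^2$. The ratio of these bounds tends to $2$ as $r\to1$ and $y\to0$.

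Next take $k=2$, eigenvalues proportional to $(\kappa,1,r)$ with $\kappa>1$, and $\beta$ pairing $\kappa$ with $r$. Then $\sup P_{\rm BLK}\ge(1-r^2)r^2(\kappa^2-1)$ and $\sup P_{\rm SGD}\le4(1-r)(\kappa-r)$. The ratio of these bounds tends to $(\kappa+1)/2$ as $r\to1$. ∎

**Remark 1.** Lemma 8 makes no assumption on $\Sigma$. So for every distribution satisfying Assumption 1, the same three factors compare the optimally tuned limit laws under any loss $\mathbb E\sum_\alpha w_\alpha Z_\alpha^2$ with $w_\alpha\ge0$. This includes the mean squared Frobenius error.

**Remark 2.** In the example with eigenvalues $(1,r,y)$, batch PCA has $P=(1-y)^2$, while $P_{\rm SGD}\le4(1-r)$. Together with Theorem 3(a), this shows that the best horizon-free schedule in either family can be worse than batch PCA by an arbitrarily large factor.

## 6 Conclusion

The schedules of SPCA and DBPCA are asymptotically the best horizon-free schedules in their families. This reduces the rivalry to a comparison of two explicit Gaussian laws. SGD wins for a single component. For several components and uncorrelated noise, blocks lose at most a factor $4$, or $2$ with the read-out, and they can win by a factor approaching $(\kappa+1)/2$.

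Our results concern the leading constant for a fixed distribution, and they do not bound the time needed to reach that regime. They also leave open whether data-dependent schedules can do better, and whether Theorem 3(b) holds for correlated noise at small $\delta$.

## References

- Allen-Zhu, Z. and Li, Y. (2017). First efficient convergence for streaming k-PCA: a global, gap-free, and near-optimal rate. *FOCS*.
- Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6.
- Balsubramani, A., Dasgupta, S. and Freund, Y. (2013). The fast convergence of incremental PCA. *NIPS*.
- Cordero-Erausquin, D., Fradelizi, M. and Maurey, B. (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.* 214.
- De Sa, C., He, B., Mitliagkas, I., Ré, C. and Xu, P. (2017). Accelerated stochastic power iteration. arXiv:1707.02670.
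- Fabian, V. (1968). On asymptotic normality in stochastic approximation. *Ann. Math. Statist.* 39.
- Ge, R., Kakade, S., Kidambi, R. and Netrapalli, P. (2019). The step decay schedule: a near optimal, geometrically decaying learning rate procedure for least squares. *NeurIPS*.
- Hardt, M. and Price, E. (2014). The noisy power method: a meta algorithm with applications. *NIPS*.
- Huang, D., Niles-Weed, J. and Ward, R. (2021). Streaming k-PCA: efficient guarantees for Oja's algorithm, beyond rank-one updates. *COLT*.
- Jain, P., Jin, C., Kakade, S., Netrapalli, P. and Sidford, A. (2016). Streaming PCA: matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm. *COLT*.
- Lei, J. and Shanbhag, U. (2020). Variance-reduced accelerated first-order methods: central limit theorems and confidence statements. Preprint.
- Li, C.-L., Lin, H.-T. and Lu, C.-J. (2016). Rivalry of two families of algorithms for memory-restricted streaming PCA. *AISTATS*. arXiv:1506.01490.
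- Lunde, R., Sarkar, P. and Ward, R. (2021). Bootstrapping the error of Oja's algorithm. *NeurIPS*.
- Mitliagkas, I., Caramanis, C. and Jain, P. (2013). Memory limited, streaming PCA. *NIPS*.
- Oja, E. and Karhunen, J. (1985). On stochastic approximation of the eigenvectors and eigenvalues of the expectation of a random matrix. *J. Math. Anal. Appl.* 106.
- Pasupathy, R., Glynn, P., Ghosh, S. and Hashemi, F. (2018). On sampling rates in simulation-based recursions. *SIAM J. Optim.* 28.
- Pham, T., Rinaldo, A. and Sarkar, P. (2026). Streaming PCA: averaging from a geometric perspective. arXiv:2609.23332.
- Servedio, R. (2007). Every linear threshold function has a low-weight approximator. *Comput. Complexity* 16.
- Tripuraneni, N., Flammarion, N., Bach, F. and Jordan, M. (2018). Averaging stochastic gradient descent on Riemannian manifolds. *COLT*.
- Xu, H. and Li, H. (2026). Inference and uncertainty quantification for streaming r-PCA. arXiv:2608.18374.

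## A Proof of Lemma 3

Fix $s>0$. Write $T=T(M_iQ_i')$, and write $T'=T(Q_i')$, with $T'=0$ if $U^\top Q_i'$ is singular. We work on the event $\mathcal E_i=\{\|T\|_\circ\le s\sigma_i\}$.

With probability tending to one, $M_i$ is invertible, and then $Q_i'$ has the column space of $M_i^{-1}(U+VT)$. Since $T=\mathcal O(\sigma_i)$, this matrix tends to $UD_U^{-1}$. So, outside an event of vanishing probability, $U^\top Q_i'$ is invertible, and $T'=o_P(1)$.

By the definition of $T$,
$$V^\top M_i(U+VT')=T\,U^\top M_i(U+VT').$$
The right side is $TD_U+o_P(\sigma_i)$. The left side is $V^\top\bar M_i(U+VT')+\sigma_iV^\top W_iU+o_P(\sigma_i)$. Hence on $\mathcal E_i$,
$$T/\sigma_i=b_i+Z_i+o_P(1),\qquad Z_i=V^\top W_iUD_U^{-1},$$
where $b_i$ is a function of $(\bar M_i,Q_i')$ and so is independent of $Z_i$.

By Skorokhod's representation, copies of $Z_i$ can be coupled to converge almost surely to $Z$. For every $\eta>0$, this and Lemma 1 give
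$$\Pr[\mathcal E_i]\le\sup_b\Pr[\|b+Z_i\|_\circ\le s+\eta]+o(1)\le\Pr[\|Z\|_\circ\le s+2\eta]+o(1).$$

If $s>\nu^{-1/2}$, then $\mathcal E_i$ eventually contains the event in the hypothesis. Therefore $p\le\Pr[\|Z\|_\circ\le\nu^{-1/2}]$. A nonzero Gaussian has no atom at $0$, so $\nu<\infty$. ∎

## B Proof of Lemma 5

**Removing exceptional steps.** An irregular schedule may contain a few steps too large for the central limit theorem. We remove them by the critical-index argument used for threshold functions (Servedio, 2007).

The learning rates in epoch $i$ sum to $h+o(1)$, and their squares sum to some $s_i\to0$. Put $\eta_i=s_i^{1/4}$. Repeatedly remove the largest remaining step of the epoch, as long as its square exceeds $\eta_i$ times the sum of the squares of all remaining steps. Each removal shrinks this sum by a factor of at least $1-\eta_i$. So the removed learning rates total at most
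$$\sum_{m\ge0}\sqrt{(1-\eta_i)^ms_i}\le\frac{2\sqrt{s_i}}{\eta_i}\to0.$$
Let $J_i$ be the set of remaining steps and let $v_i=\sum_{t\in J_i}\gamma_t^2$. Then
$$\max_{t\in J_i}\gamma_t^2\le\eta_iv_i,\qquad v_i\ge\frac{(h-o(1))^2}{B_i},\tag{9}$$
where the second bound is the Cauchy–Schwarz inequality.

**Expanding the last $\ell$ epochs.** Let $M_i$ be the ordered product of the matrices $I+\gamma_tx_tx_t^\top$ over epochs $i-\ell+1,\dots,i$. Put $J=\bigcup_{j<\ell}J_{i-j}$ and $\sigma_i^2=\max_{j<\ell}v_{i-j}$. Let $\bar M_i$ be the same product with $x_tx_t^\top$ replaced by $A$ for $t\in J$.

Each factor of $\bar M_i$ has norm at most $e^{\gamma_t}$. It differs from $e^{\gamma_tA}$ by $\mathcal O(\gamma_t^2)$ if $t\in J$, and by $\mathcal O(\gamma_t)$ otherwise. By telescoping, every product of consecutive factors is uniformly within $o(1)$ of the corresponding matrix exponential. In particular, $\bar M_i\to e^{\ell hA}$.

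Expand $M_i$ in the centered matrices $\gamma_t(x_tx_t^\top-A)$, for $t\in J$. There is one term for each subset $I\subseteq J$, and its norm is $\mathcal O(\prod_{t\in I}\gamma_t)$. Given the samples outside $J$, these terms are orthogonal in $L^2$. So the terms with $|I|\ge2$ have total second moment $\mathcal O(\sigma_i^4)$. By the same orthogonality, replacing the partial products in the linear terms by exponentials costs $o(\sigma_i)$ in $L^2$.

With $\tau_t=\Gamma_{n_i}-\Gamma_t$, we obtain $M_i=\bar M_i+\sigma_iW_i+o_P(\sigma_i)$, where
$$W_i=\frac1{\sigma_i}\sum_{t\in J}\gamma_t\,e^{\tau_tA}(x_tx_t^\top-A)\,e^{(\ell h-\tau_t)A}.$$
This matrix is bounded in $L^2$ and independent of $(\bar M_i,Q_{n_{i-\ell}})$.

**Passing to the limit.** Define
$$Z_i=V^\top W_iUe^{-\ell h\Lambda_U}=\frac1{\sigma_i}\sum_{t\in J}\gamma_te^{-\tau_t\mathcal L}\xi_t,\qquad Z_i'=\frac1{\sigma_i}\sum_{j<\ell}\sum_{t\in J_{i-j}}\gamma_te^{-jh\mathcal L}\xi_t.$$
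Every subsequence has a further subsequence along which $v_{i-j}/\sigma_i^2\to w_j$, $n_i\sigma_i^2\to\nu\in[h^2,\infty]$, and the joint covariance of $(Z_i,Z_i')$ converges.

By (9) and Lindeberg's theorem, $(Z_i,Z_i')$ converges in law to a Gaussian pair $(Z,Z')$. The matrix $Z'$ has the law of $\sum_j\sqrt{w_j}\,e^{-jh\mathcal L}G_j$, and $Z\ne0$ because its entry $\alpha_*$ has positive variance. Lemma 3 gives $\nu<\infty$ and $\Pr[\sqrt\nu\,\|Z\|_\circ\le1]\ge p$.

For $t\in J_{i-j}$ we have $|\tau_t-jh|\le h+o(1)$. Since $\Delta_\alpha\le1$, eventually
$$|e^{-jh\Delta_\alpha}-e^{-\tau_t\Delta_\alpha}|\le2h\,e^{-\tau_t\Delta_\alpha}.$$
Together with (2), this yields
$$\nu\,\mathbb E\|Z-Z'\|_F^2\le4h^2\nu\,\mathbb E\|Z\|_F^2\le4h^2C_\circ/p^2.$$
Markov's inequality now gives $\Pr[\sqrt\nu\,\|Z'\|_\circ\le1+\sqrt h]\ge p-Ch$, with $C$ independent of $h$ and $\ell$.

Finally, (9) gives $\limsup h^2n_i/B_{i-j}\le\nu w_j$ along the subsequence. By Lemma 1, lowering the weights can only increase the probability. Since the first subsequence was arbitrary, the lemma follows. ∎

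## C Proof of Lemma 6

Choose $L_0$ with $\Pr[\|T_0\|_F>L_0]\le\eta/2$, and condition on a start with $\|T_0\|_F\le L_0$. Choose $L>L_0$ with $L_0^2/L^2\le\eta/4$. If $\|T_{n-1}\|_F\le L$ and $n_0$ is large, expanding the inverse in the definition of $T_n$ gives
$$T_n=T_{n-1}+\gamma_n(V^\top-T_{n-1}U^\top)x_nx_n^\top(U+VT_{n-1})+\mathcal O(\gamma_n^2).$$
Since $(V^\top-TU^\top)A(U+VT)=-\mathcal LT$, this can be written as
$$T_n=(I-\gamma_n\mathcal L)T_{n-1}+\gamma_n\xi_n+\gamma_n\zeta_n+\mathcal O(\gamma_n^2).\tag{10}$$
Here $\zeta_n$ is a martingale difference of size $\mathcal O(\|T_{n-1}\|_F)$, and the constants do not depend on $n_0$.

Let $\hat T_n$ equal $T_n$ up to and including the first time that $\|T_n\|_F>L$. After that time, let it follow (10) without the last two terms. Then
$$\mathbb E\big[\|\hat T_n\|_F^2\mid\text{past}\big]\le(1-\gamma_n\Delta)^2\|\hat T_{n-1}\|_F^2+C\gamma_n^2.\tag{11}$$
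Thus $\|\hat T_n\|_F^2+C\sum_{t>n}\gamma_t^2$ is a nonnegative supermartingale. The probability that the level $L$ is ever exceeded is at most $(L_0^2+Cc^2/n_0)/L^2$, which is at most $\eta/2$ for large $n_0$.

Fix such an $n_0$. The product of the maps $I-\gamma_m\mathcal L$ over $t<m\le n$ has norm $\mathcal O((t/n)^{c\Delta})$. Since $2c\Delta>1$, iterating (11) gives $\mathbb E\|\hat T_n\|_F^2=\mathcal O(1/n)$.

Define $\tilde T_0=0$ and $\tilde T_n=(I-\gamma_n\mathcal L)\tilde T_{n-1}+\gamma_n\xi_n$. Subtracting this recursion from that of $\hat T_n$ bounds the $L^2$ norm of $\hat T_n-\tilde T_n$ by a constant times
$$n^{-c\Delta}+\Big(\sum_{t\le n}(t/n)^{2c\Delta}t^{-3}\Big)^{1/2}+\sum_{t\le n}(t/n)^{c\Delta}t^{-2}=o(n^{-1/2}).$$

Finally, $\sqrt n\,\tilde T_n$ is a sum of independent centered terms, each of size $\mathcal O(n^{1/2-\min(c\Delta,1)})=o(1)$. Its covariance tends to
$$\Sigma_{\alpha\beta}\,c^2\int_0^1u^{c(\Delta_\alpha+\Delta_\beta)-2}\,du,$$
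which is (3). Lindeberg's theorem completes the proof. ∎

## D Proof of Lemma 7

**Block ends.** Put $E_i=F_i-A$, so that $\mathbb E\|E_i\|_F^2\le1/B_i$. Choose $L$ with $\Pr[\|T(Q_0)\|>L]\le\eta/2$. We work on the event that $\|T(Q_0)\|\le L$ and $\|E_i\|\le B_i^{-1/3}$ for all $i$. Its complement has probability at most $\eta/2+\sum_iB_i^{-1/3}$, which is at most $\eta$ for large $b$.

Write $T=T(Q_{i-1})$. If $\|T\|\le L$ and $b$ is large, then
$$\begin{aligned}T(Q_i)&=\big(\Lambda_VT+V^\top E_i(U+VT)\big)\big(\Lambda_U+U^\top E_i(U+VT)\big)^{-1}\\&=\mathcal RT+V^\top E_iU\Lambda_U^{-1}+\mathcal O(\|E_i\|\,\|T\|+\|E_i\|^2).\end{aligned}\tag{12}$$
Fix $r'\in(r,\sqrt\rho)$. For large $b$, (12) gives $\|T(Q_i)\|\le r'\|T\|+CB_i^{-1/3}\le L$. By induction this holds for all $i$, and so $\|T(Q_i)\|=\mathcal O(\rho^{i/3})$. The remainder in (12) is therefore $\mathcal O(\rho^{2i/3})$.

Define $\tilde T_i=\sum_{j<i}\mathcal R^j(V^\top E_{i-j}U\Lambda_U^{-1})$. Then
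$$\|T(Q_i)-\tilde T_i\|=\mathcal O\Big(\sum_{j\le i}r^{i-j}\rho^{2j/3}\Big)=o(\rho^{i/2})=o(n_i^{-1/2}).$$
For fixed $j$ we have $n_i/B_{i-j}\to\rho^{-j}/(1-\rho)$. So the first $\ell$ terms of $\sqrt{n_i}\,\tilde T_i$ converge jointly in law to the first $\ell$ terms of (5). The other terms have total second moment $\mathcal O((r^2/\rho)^\ell)$, uniformly in $i$. This proves the first claim.

**The read-out.** Now write $T=T(Q_i)$, which is $\mathcal O_P(n^{-1/2})$ on our event. There is an orthogonal $k\times k$ matrix $O$ such that
$$Q_i=(U+VT)O+\mathcal O(\|T\|^2),\qquad V^\top(I-Q_iQ_i^\top)=V^\top-TU^\top+\mathcal O(\|T\|^2).$$
Also,
$$R_iR_i^\top=Q_i^\top F_iQ_{i-1}Q_{i-1}^\top F_iQ_i=O^\top\Lambda_U^2O+o(1).$$
Write $S=\big((n-n_i)A+E\big)Q_i$, where $E=\mathcal O_P(\sqrt n)$ and $V^\top EU=\sum_{t=n_i+1}^n\xi_t$. These expansions give
$$V^\top(I-Q_iQ_i^\top)S\,(R_iR_i^\top)^{-1/2}=\Big[(n-n_i)(\mathcal RT-T)+\sum_{t=n_i+1}^n\xi_t\Lambda_U^{-1}\Big]O+o_P(\sqrt n).$$
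Substitute this into $V^\top Y_n$, use $U^\top Y_n=O+o_P(1)$, and replace $T$ by $\tilde T_i$. This yields (8). ∎

## E Proof of Lemma 8

Recall that $0<y\le r<s<1\le v\le\kappa$.

1. If $s\ge1/2$, take $\rho=s$. Then
$$\frac{P_{\rm BLK}-P_{\rm SGD}/4}{1-s}=(v-1)\big(s(v+1)-1\big)+y(1-y)\ge0.$$
If $s<1/2$, take $\rho=1/2$. Since $y<1/2$, and with $a=2(1-s)$,
$$4P_{\rm BLK}=(v-y)^2+y(2v-3y)\ge(v-y)^2\ge a\big(2(v-y)-a\big)=P_{\rm SGD}.$$

2. Take $\rho=s^2$ and put $z=y/s<1$. We have $v^2-z^2\ge2(v-1)+(1-z)$ and $1+s\ge\max(1,2s)$. Therefore
$$P_{\rm END}=(1-s)(1+s)(v^2-z^2)\ge2(1-s)\big(v-1+s(1-z)\big)=P_{\rm SGD}/2.$$

3. Take $s=\sqrt\rho$. We have $0<sv-y\le v-1+s-y$ and $(1+s)(sv+y)\le2(\kappa+1)$. Therefore
$$P_{\rm BLK}=(1-s)(1+s)(sv+y)(sv-y)\le\frac{\kappa+1}{2}\,P_{\rm SGD}.\qquad∎$$
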